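\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\tx}{\widetilde{\mathbf{x}}}
\newcommand{\tu}{\widetilde{\mathbf{u}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\tC}{\widetilde{\mathcal{C}}}
\newcommand{\tD}{\widetilde{\mathcal{D}}}
\newcommand{\tT}{\widetilde{\mathcal{T}}}
\newcommand{\inv}{\mathrm{inv}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\nom}{\mathrm{nom}}

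\title{A Short Proof of the Barrier Function Guarantees\\ for Counting Tasks in Multi-Agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A team of agents is often judged only by how many of its members lie in a given region. Mitsos, Haesaert, and Liu recently designed a control barrier function (CBF) and a quadratic program for such \emph{counting tasks}. Their main theorem concerns the task that the program enforces without relaxation. It assumes unconstrained inputs, forward complete solutions, and a nonvanishing input coefficient in the CBF constraint. It gives \emph{counting invariance} when the CBF is initially nonnegative, and \emph{counting convergence} when the task function bounds the distance to the region. We give a short proof of this theorem from two elementary inequalities, one for a single subteam and one for a single time interval. The proof needs no approximation of ordered sums, no comparison lemma, and no sensitivity theory for quadratic programs. It applies to every forward complete solution without the Lipschitz assumptions of the original statement, and it bounds the time needed to reach any given distance from the target.
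\end{abstract}

\section{Introduction} \label{sec:intro}

Many requirements on a fleet are head counts. A depot may need five vehicles on call throughout the day, and a rescue site may need six drones to approach it, with no preference about which ones. The first requirement is a \emph{counting invariance} task and the second is a \emph{counting convergence} task. In both, the agents that do the job may change along a trajectory, so a guarantee has to cover all subteams at once.

Counting requirements can be written in \emph{temporal logic} and met by planning on a discrete model \cite{sahin2017}. In continuous state spaces, control barrier functions (CBFs) turn a set constraint into an affine inequality on the input, which a quadratic program (QP) enforces online \cite{ames2017}. Several CBFs can be joined by nonsmooth \cite{glotfelter2017} or smooth \cite{molnar2023} Boolean operations, and \cite{ong2025} treats $m$-out-of-$M$ invariance with $M$ inequalities. Recently, Mitsos, Haesaert, and Liu \cite{mhl2026} obtained one differentiable CBF for each counting task, together with recursions that evaluate it. Their main result \cite[Thm.~4.4]{mhl2026} gives conditions under which the associated QP controller satisfies the task that it prioritizes.

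The proof in \cite{mhl2026}, which is the only one we know, has several layers. The $m^{\mathrm{th}}$ largest task value is written as a difference of two maxima, and each maximum is estimated by LogSumExp. The controller is shown to be locally Lipschitz by appeal to the sensitivity theory of QPs with independent active constraints (cf.~\cite{hager1979,xu2015}). Invariance then follows from the comparison lemma. Convergence follows from a second comparison argument, for a nonsmooth Lyapunov function, and from a class-$\mathcal{K}$ bound in the joint state space.

In this paper, we derive both parts of the theorem from two facts. First, at every state, at least $m$ agents have a task value no smaller than the CBF (Lemma~\ref{lem:team}). Second, along a trajectory that obeys the CBF constraint, a negative CBF value $z(t)$ forces $z(0)\le z(t)+t\,\alpha(z(t))$, where $\alpha$ is the gain in the constraint (Prop.~\ref{prop:scalar}). The sign of the right-hand side gives invariance, and the factor $t$ gives convergence. Each fact takes a few lines to prove. We keep the CBF and the QP of \cite{mhl2026}, and also its assumptions of unconstrained inputs, forward completeness, a nonvanishing input coefficient, a nonnegative initial CBF value (for invariance), and a distance bound (for convergence).

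Both facts have close precedents. Lemma~\ref{lem:team} restates the bound \cite[eq.~(8)]{mhl2026}, which we prove directly. A sharper inequality of this type, for roots of polynomials, is given in \cite[Thm.~1.3]{hall2026}. It is known that invariance follows from the sign of a derivative just outside the set, even without uniqueness of solutions; see \cite[Thm.~1]{maghenem2021} and \cite{konda2019}. Prop.~\ref{prop:scalar} merges that observation with the constant-rate estimate of Lyapunov's classical argument \cite[Ch.~4]{khalil2002}. Our contribution is the short route that these ideas give to the theorem.

Sec.~\ref{sec:prelim} fixes the setting, and Sec.~\ref{sec:cbf} treats the CBF. Sec.~\ref{sec:control} proves the theorem and then, as a supplement, recovers the regularity of the controller. Sec.~\ref{sec:discussion} compares the two proofs and gives an example, and Sec.~\ref{sec:conclusion} closes the paper.

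\section{Preliminaries \& Problem Formulation} \label{sec:prelim}

\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm, $\|\bx\|_{\cC}$ for the distance from $\bx$ to a nonempty set $\cC$, and $[a]_+$ for $\max\{a,0\}$. A continuous, strictly increasing function that vanishes at zero is called class-$\mathcal{K}$ if its domain is $\R_{\ge0}$, and extended class-$\mathcal{K}$ if its domain is $\R$. Empty products equal one.

\subsection{System model}

The agents are labeled by $\mathcal{I}=\{1,\dots,M\}$ and obey
\begin{equation} \label{eq:system}
  \dot{\bx}_i=\mathbf{f}_i(\bx_i)+\mathbf{G}_i(\bx_i)\,\bu_i,\quad i\in\mathcal{I},
\end{equation}
with states $\bx_i\in\R^n$, unconstrained inputs $\bu_i\in\R^p$, and locally Lipschitz $\mathbf{f}_i$ and $\mathbf{G}_i$. The joint state and input are $\tx\in\R^{Mn}$ and $\tu\in\R^{Mp}$. A \emph{solution} is a locally absolutely continuous curve that satisfies \eqref{eq:system} at almost every time, so classical solutions are included. It is \emph{forward complete} if it is defined on $\R_{\ge0}$.

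\subsection{Control barrier functions}

Fix an extended class-$\mathcal{K}$ function $\alpha$. To a $C^1$ function $H:\R^{Mn}\to\R$ we associate the set $\tC=\{\tx:H(\tx)\ge0\}$ and the expression
\begin{equation*}
  \Psi(\tx,\tu)=\sum_{i=1}^M\frac{\partial H}{\partial\bx_i}(\tx)\big(\mathbf{f}_i(\bx_i)+\mathbf{G}_i(\bx_i)\bu_i\big)+\alpha(H(\tx)).
\end{equation*}
The \emph{CBF constraint} is $\Psi\ge0$. It is affine in $\tu$, and its \emph{input coefficient} $\ba(\tx)\in\R^{Mp}$ has the blocks $\big(\frac{\partial H}{\partial\bx_i}(\tx)\mathbf{G}_i(\bx_i)\big)^\top$, $i\in\mathcal{I}$. Thus $\ba(\tx)\ne\mathbf{0}$ means that the block of at least one agent is nonzero.

\subsection{Problem formulation}

For $j\in\{\inv,\conv\}$, fix $m_j\in\{1,\dots,M\}$ and a $C^1$ task function $h_j:\R^n\to\R$. Let $\cC_j=\{\bx:h_j(\bx)\ge0\}$, and let $\tT_j$ be the set of joint states with at least $m_j$ agents in $\cC_j$. Whenever distances to $\cC_\conv$ or $\tT_\conv$ occur, these sets are understood to be nonempty.

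\begin{definition} \label{def:tasks}
A forward complete solution satisfies the \emph{counting invariance task} if $\tx(t)\in\tT_\inv$ for all $t\ge0$. It satisfies the \emph{counting convergence task} if $\|\tx(t)\|_{\tT_\conv}\to0$ as $t\to\infty$.
\end{definition}

\begin{problem}
Under the hypotheses of \cite[Thm.~4.4]{mhl2026}, prove from first principles that the controller of \cite{mhl2026} satisfies the task that it enforces without relaxation.
\end{problem}

\section{Candidate CBFs for Counting Tasks} \label{sec:cbf}

The two tasks share one construction, so we omit the index $j$ in this section.

\subsection{The candidate CBF and the heaviest subteam}

Fix $\tau>0$. Give agent $i$ the weight $w_i=e^{h(\bx_i)/\tau}$, and give a subteam $I\subseteq\mathcal{I}$ the weight $w_I=\prod_{i\in I}w_i$. The candidate CBF of \cite[eq.~(11)]{mhl2026} is
\begin{equation} \label{eq:H}
  H(\tx)=\tau\ln\frac{Z_m}{\binom{M}{m}Z_{m-1}},\qquad Z_k=\sum_{|I|=k}w_I .
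\end{equation}
It is a smooth function of the values $h(\bx_i)$, and hence is $C^1$.

\begin{lemma} \label{lem:team}
At every joint state $\tx$, at least $m$ agents satisfy $h(\bx_i)\ge H(\tx)$.
\end{lemma}
\begin{proof}
Let $I$ be a heaviest subteam of size $m$. For every $i\in I$,
\begin{equation*}
  Z_m\big/\tbinom{M}{m}\le w_I=w_i\,w_{I\setminus\{i\}}\le w_i\,Z_{m-1}.
\end{equation*}
Divide by $Z_{m-1}$ and take logarithms.
\end{proof}

\subsection{Recursions for the CBF and its gradient} \label{sec:recursion}

In \cite{mhl2026}, $H$ and its gradient are evaluated by an algorithm. The argument of Sec.~\ref{sec:control} does not depend on how they are evaluated, but we check here that the algorithm is exact. We use generating polynomials, as is done for smooth top-$k$ losses in \cite{berrada2018}.

Let $P_l(s)=\prod_{i\le l}(1+w_is)$ and $Q_l(s)=\prod_{i>l}(1+w_is)$. Write $[s^k]R$ for the coefficient of $s^k$ in a polynomial $R$, so that $Z_k=[s^k]P_M$. Define
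\begin{gather*}
  L(R)=\tau\,[s^m]R/Z_m-\tau\,[s^{m-1}]R/Z_{m-1},\\
  Z_k^{(l)}=[s^k]P_l,\qquad \lambda_k^{(l)}=L(s^kQ_l).
\end{gather*}
Splitting off one linear factor gives
\begin{align*}
  Z_k^{(l)}&=Z_k^{(l-1)}+w_lZ_{k-1}^{(l-1)},\\
  \lambda_k^{(l)}&=\lambda_k^{(l+1)}+w_{l+1}\lambda_{k+1}^{(l+1)},
\end{align*}
with $Z_0^{(l)}=1$, $Z_k^{(l)}=0$ for $k>l$, and $\lambda_k^{(M)}=L(s^k)$. Since $\partial H/\partial w_l=L(\partial P_M/\partial w_l)=L(sP_{l-1}Q_l)$, we also have
\begin{equation*}
  \frac{\partial H}{\partial\bx_l}=\frac{w_l}{\tau}\Big(\sum_{k=1}^{l}\lambda_k^{(l)}Z_{k-1}^{(l-1)}\Big)\frac{\partial h(\bx_l)}{\partial\bx_l}.
\end{equation*}
These are the formulas of \cite[Alg.~1]{mhl2026}, except that the algorithm skips the pairs $(k,l)$ with $k>m$ or $k+M-l<m-1$. For such pairs, $s^kQ_l$ has no term of degree $m-1$ or $m$. Hence $\lambda_k^{(l)}=0$, which is the value that the algorithm uses. Moreover, if $(k,l)$ is not such a pair, neither are $(k,l-1)$ and $(k-1,l-1)$, so the forward recursion never reads a skipped entry. The outputs are therefore exact.

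\section{Controller Synthesis} \label{sec:control}

We begin with a scalar inequality that serves both tasks. We then recall the QP and prove the theorem.

\begin{proposition} \label{prop:scalar}
Let $z:[0,t]\to\R$ be absolutely continuous, with $\dot z\ge-\alpha(z)$ at almost every time at which $z<0$. If $z(t)<0$, then
\begin{equation} \label{eq:key}
  z(0)\le z(t)+t\,\alpha(z(t)).
\end{equation}
\end{proposition}
\begin{proof}
Let $s\in[0,t]$ be the smallest time such that $z<0$ on $(s,t]$. There $\dot z\ge-\alpha(z)>0$ almost everywhere, so $z\le z(t)<0$ on $[s,t]$. Continuity and the minimality of $s$ force $s=0$. Hence $\dot z\ge-\alpha(z)\ge-\alpha(z(t))$ almost everywhere on $[0,t]$, and integration gives \eqref{eq:key}.
\end{proof}

Let $H_j$ be the function \eqref{eq:H} for $h_j$ and $m_j$, and let $\tC_j$, $\Psi_j$, and $\ba_j$ be the associated objects from Sec.~\ref{sec:prelim}. Given a nominal controller $\tu_\nom$ and penalties $p_\inv,p_\conv>0$, the QP of \cite{mhl2026} is
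\begin{equation} \label{eq:qp}
\begin{aligned}
  \min_{\tu,\,\delta_\inv,\,\delta_\conv}\ &\tfrac12\|\tu-\tu_\nom(\tx)\|^2+\tfrac12\textstyle\sum_j p_j\delta_j^2\\
  \text{s.t.}\quad&\Psi_j(\tx,\tu)\ge-\delta_j,\quad j\in\{\inv,\conv\}.
\end{aligned}
\end{equation}
Task $j$ is \emph{prioritized} by fixing $\delta_j=0$ and leaving the other slack variable free. Whenever the QP is feasible, it has a unique minimizer, whose input component we denote by $\tu^\star(\tx)$.

\begin{remark} \label{rem:closedloop}
A \emph{closed-loop solution} is a solution whose input equals $\tu^\star(\tx(t))$ whenever the QP is feasible at $\tx(t)$. We allow any input at other states. Thus feasibility along the trajectory is not assumed, and the result holds however the controller is extended to infeasible states.
\end{remark}

\begin{theorem}[cf.~{\cite[Thm.~4.4]{mhl2026}}] \label{thm:main}
Let $\tx(\cdot)$ be a forward complete closed-loop solution of \eqref{eq:system} and \eqref{eq:qp}.

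\noindent\textbf{(i) Counting invariance.} Let $\delta_\inv=0$, and assume that $\ba_\inv\ne\mathbf{0}$ on an open set $\tD\supset\tC_\inv$. If $\tx(0)\in\tC_\inv$, then the solution satisfies the counting invariance task.

\noindent\textbf{(ii) Counting convergence.} Let $\delta_\conv=0$, and assume that $\ba_\conv\ne\mathbf{0}$ outside $\tC_\conv$. Assume also that a class-$\mathcal{K}$ function $\gamma_h$ satisfies
\begin{equation} \label{eq:dist}
  \gamma_h(\|\bx\|_{\cC_\conv})\le-h_\conv(\bx)\quad\text{for all }\bx\notin\cC_\conv .
\end{equation}
Then the solution satisfies the counting convergence task, whatever its initial state. More precisely, for each $r>0$, at least $m_\conv$ agents are at distance less than $r$ from $\cC_\conv$ at every time
\begin{equation} \label{eq:time}
  t>t_r\coloneqq\frac{|H_\conv(\tx(0))|}{|\alpha(-\gamma_h(r))|}.
\end{equation}
\end{theorem}
\begin{proof}
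Omit the index of the prioritized task, and let $z(t)=H(\tx(t))$. At a state with $\ba\ne\mathbf{0}$, some input satisfies the affine inequality $\Psi\ge0$, and a large slack satisfies the other constraint. The QP is therefore feasible there, and the chain rule gives $\dot z\ge-\alpha(z)$ at almost every time at which $\ba(\tx(t))\ne\mathbf{0}$.

\noindent\textbf{(i)} Suppose that $z(t)<0$ for some $t$. We may choose $t$ with $\tx([0,t])\subset\tD$: if the solution leaves $\tD$, then $z$ is negative at the first exit time, and hence shortly before it. Now \eqref{eq:key} gives $z(0)<0$, a contradiction. So $z\ge0$ at all times, and Lemma~\ref{lem:team} places $m$ agents in $\cC$.

\noindent\textbf{(ii)} Here $\ba\ne\mathbf{0}$ whenever $z<0$, so Prop.~\ref{prop:scalar} applies on every interval $[0,t]$. Let $t>t_r$. Then $z(t)>-\gamma_h(r)$, since otherwise \eqref{eq:key} would give
\begin{equation*}
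  z(0)<t\,\alpha(-\gamma_h(r))<-|z(0)|.
\end{equation*}
By Lemma~\ref{lem:team}, $m$ agents satisfy $-h(\bx_i(t))<\gamma_h(r)$. By \eqref{eq:dist}, each of them is at distance less than $r$ from $\cC$. Moving these $m$ agents into $\cC$ shows that $\|\tx(t)\|_{\tT}<\sqrt{m}\,r$. Since $r>0$ is arbitrary, the task is satisfied.
\end{proof}

Thm.~\ref{thm:main} contains \cite[Thm.~4.4]{mhl2026}, which assumes in addition that $\alpha$, $\tu_\nom$, and the gradients of the $h_j$ are locally Lipschitz. These assumptions are used in \cite{mhl2026} to make the controller locally Lipschitz, so that solutions exist locally and are unique. This property is not among the conclusions of that theorem, and we have not used it. It is valuable in its own right, so we add a direct proof. The reduction to two half-spaces follows \cite[Thm.~3]{xu2015}. In place of the case analysis given there, we use the fixed-point equations of Hildreth's method \cite{hildreth1957}.

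\begin{proposition} \label{prop:lipschitz}
Let task $j$ be prioritized. If $\alpha$, $\tu_\nom$, and the gradients of $h_\inv$ and $h_\conv$ are locally Lipschitz, then $\tu^\star$ is locally Lipschitz on the open set $\{\tx:\ba_j(\tx)\ne\mathbf{0}\}$.
\end{proposition}
\begin{proof}
Let $q$ be the other task. In the variable $\by=(\tu-\tu_\nom,\sqrt{p_q}\,\delta_q)$, the QP minimizes $\|\by\|$ over the intersection of two half-spaces. Their normals $(\ba_j,0)$ and $(\ba_q,1/\sqrt{p_q})$ are independent. Write the half-spaces as $\bn_k^\top\by\ge b_k$ with $\|\bn_k\|=1$, $k=1,2$, and let $\rho=\bn_1^\top\bn_2\in(-1,1)$. All these data are locally Lipschitz in $\tx$. The equations
\begin{equation*}
  \mu_1=[b_1-\rho\mu_2]_+,\qquad\mu_2=[b_2-\rho\mu_1]_+
\end{equation*}
have a unique solution $\bmu\in\R^2$, because their right-hand side is a contraction with constant $|\rho|$. They show that $\by^\star=\mu_1\bn_1+\mu_2\bn_2$ satisfies $\bn_k^\top\by^\star\ge b_k$, with equality if $\mu_k>0$. Thus $(\by-\by^\star)^\top\by^\star=\sum_k\mu_k(\bn_k^\top\by-b_k)\ge0$ for every feasible $\by$, so $\by^\star$ is the minimizer. With primes marking a second state, the same equations give
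\begin{align*}
  (1-|\rho'|)\,\|\bmu'\|&\le\|\bb'\|,\\
  (1-|\rho|)\,\|\bmu-\bmu'\|&\le\|\bb-\bb'\|+|\rho-\rho'|\,\|\bmu'\|.
\end{align*}
Since $|\rho|$ is locally bounded away from one, $\bmu$ is locally Lipschitz, and so are $\by^\star$ and $\tu^\star$.
\end{proof}

\section{Comparison \& Case Study} \label{sec:discussion}

\subsection{Comparison with the original proof}

Table~\ref{tab:compare} matches the steps of the two proofs. The main saving comes from working along one given trajectory. No auxiliary differential equation is introduced, so neither its well-posedness nor its asymptotic behavior needs to be examined, and the regularity of the controller drops out of the argument. The final estimate by $\sqrt{m}\,r$ also appears in the proof of \cite[Lem.~4.2]{mhl2026}.

\begin{table}[t]
\caption{Steps in the two proofs of the theorem}
\label{tab:compare}
\centering
\footnotesize
\begin{tabular}{p{0.17\columnwidth}p{0.40\columnwidth}p{0.27\columnwidth}}
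\hline
Step & Proof in \cite{mhl2026} & This paper\\
\hline
Agent count & Ordered sums and two LogSumExp estimates & Heaviest subteam\\
Controller & Feasibility, constraint qualification, QP sensitivity & Feasibility only\\
Invariance & Comparison lemma & Sign in \eqref{eq:key}\\
Convergence & Nonsmooth Lyapunov function, comparison lemma, joint class-$\mathcal{K}$ bound & Factor $t$ in \eqref{eq:key}, then \eqref{eq:dist} for each agent\\
\hline
\end{tabular}
\end{table}

\subsection{Case study}

The controller is unchanged, so we refer to \cite[Sec.~V]{mhl2026} for simulations and only specialize \eqref{eq:time} to the emergency task considered there. That task has $M=12$ drones with $\dot{\bx}_i=\bu_i$, $m_\conv=6$, $\tau\approx0.0074$, and $h_\conv(\bx)=4-\|\bx-\mathbf{c}\|^2$, where $\mathbf{c}$ is the center of the target disc. Condition \eqref{eq:dist} holds with equality for $\gamma_h(r)=r^2+4r$.

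To check the input coefficient, fix a drone $i$, and let $A_k$ be the sum $Z_k$ formed from the other eleven weights. The ratio $Z_6/Z_5=(A_6+w_iA_5)/(A_5+w_iA_4)$ has a positive derivative in $w_i$, because $A_5^2>A_4A_6$ for positive weights by Newton's inequalities \cite[Sec.~2.22]{hardy1952}. Hence $\ba_\conv$ vanishes only when all drones are at $\mathbf{c}$, and there $H_\conv=4-\tau\ln\binom{12}{5}>0$.

Now take $\alpha(s)=\kappa s$ with $\kappa>0$, prioritize this task, and count time from its activation. Along every forward complete closed-loop solution, at least six drones are within distance $r$ of the disc once $t>|H_\conv(\tx(0))|/(\kappa(r^2+4r))$. This time is sufficient, and we do not claim that it is sharp.

\section{Conclusion} \label{sec:conclusion}

The main theorem of \cite{mhl2026} follows from one inequality for the heaviest subteam and one integration of the CBF constraint. Its Lipschitz assumptions serve only the local existence and uniqueness of trajectories. As in the original statement, the guarantees assume forward completeness and concern only the prioritized task. Bounded inputs, or two tasks enforced without relaxation, would call for a new feasibility argument.

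\end{document}
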